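# The Polar Cone of Convex Functions via the Polar Decomposition of Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a bounded open convex set, every square-integrable vector field is the orthogonal sum of the gradient of a convex function and an element of the closed convex cone generated by the displacements of measure-preserving maps. We give a short, self-contained proof of this theorem of Carlier and Lachand-Robert, based on the polar decomposition of a square matrix. The proof also shows that orthogonal transformations of a single ball suffice to generate the cone.

*Keywords:* Convexity constraint, polar cone, measure-preserving maps, polar decomposition of matrices

## 1. Introduction

Let $\Omega\subset\mathbb R^N$ be bounded, open and convex. The model for variational problems with a convexity constraint is

$$\inf_{\substack{u\in H^1(\Omega)\\ u\text{ convex}}}\int_\Omega|\nabla u-q_0|^2\,\mathrm dx, \tag{1}$$

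with datum $q_0\in L^2(\Omega)^N$. Its Lagrange multiplier lies in the polar of the cone $K$ of gradients of convex functions. Carlier and Lachand-Robert [2] described this polar in terms of the set $S$ of measure-preserving maps of $\Omega$, and obtained a decomposition of arbitrary vector fields [2, Theorem 3.1]. Descriptions by matrix-valued measures are due to Lions [9] for convex functions, and to Cavalletti and Westdickenberg [3] for monotone maps.

The difficulty of the theorem lies in an implication due to Brenier [1]: if $\int_\Omega q\cdot(s-\mathrm{id})\le0$ for all $s\in S$, then $q\in K$. The proof in [2] permutes balls along cycles of arbitrary length, shrinks the balls to Lebesgue points, and invokes Rockafellar's theorem on cyclically monotone sets [11]. Another route, going back to [1], uses two kinds of maps. Flows of divergence-free fields show that $q$ is a gradient, and exchanges of two balls show that it is monotone (for the latter step, see also [5]).

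In this note we use one ball and one orthogonal matrix. The first moment of $q$ on a ball is a square matrix. Moving the ball by the orthogonal factor of this matrix shows that the matrix is symmetric and positive semidefinite. But the same matrix is, up to a positive constant, the Jacobian of a mollification of $q$. A single test thus gives both the existence and the convexity of a potential (Section 2). One Hilbert projection then gives the polar cone and the decomposition, which is stated in full in Section 3.

No use is made of cyclic monotonicity, flows, the Helmholtz decomposition, or the bipolar and saddle-point theorems. Nor do we need to know beforehand that $K$ is closed.

The separate ingredients are classical. The trace computation in (5) is the usual extremal property of the polar decomposition [7]. Formula (6) is a form of Lanczos' differentiation by integration [8], known in statistics as the mean shift formula [4]. The Hilbert space argument is Moreau's [10], and the use of convexity and Fatou's lemma in Proposition 2.2, with its equality case, follows [2]. Our contribution is the one-ball test and the resulting proof.

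## 2. Generators of the polar cone

Throughout, $N\ge1$ and $\Omega\subset\mathbb R^N$ is nonempty, bounded, open and convex. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and closures of sets of vector fields, refer to $L^2(\Omega)^N$. Set

$$K:=\{q\in L^2(\Omega)^N:\ q=\nabla u\text{ a.e., with }u:\Omega\to\mathbb R\text{ convex}\},$$

$$K^-:=\{p\in L^2(\Omega)^N:\ \langle p,q\rangle\le0\text{ for all }q\in K\}.$$

Let $S$ be the set of measurable maps $\Omega\to\Omega$ that push Lebesgue measure forward to itself. We write $\mathrm{co}$ for the convex hull and $\mathrm{cone}=\mathbb R_+\mathrm{co}$ for the generated convex cone.

Recall that a convex function $u:\Omega\to\mathbb R$ is locally Lipschitz and differentiable almost everywhere. At each point $x$ of differentiability,

$$u(y)-u(x)\ge\nabla u(x)\cdot(y-x)\qquad\text{for all }y\in\Omega. \tag{2}$$

In particular, $u$ is bounded below.

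Our test maps form the subset $S_0\subset S$ of maps

$$s(x)=\begin{cases}a+R(x-a)&\text{if }x\in B(a,r),\\ x&\text{otherwise,}\end{cases} \tag{3}$$

where $\overline B(a,r)\subset\Omega$ and $R$ is an orthogonal matrix, possibly of determinant $-1$.

**Proposition 2.1.** *If $q\in L^2(\Omega)^N$ satisfies $\langle q,s-\mathrm{id}\rangle\le0$ for all $s\in S_0$, then $q\in K$.*

**Proof.** Extend $q$ by zero outside $\Omega$, and consider the $N\times N$ matrix

$$M(a,r):=\int_{B(a,r)}q(x)\,(x-a)^T\,\mathrm dx. \tag{4}$$

Let $a$ belong to the open convex set $\Omega_r:=\{a:\overline B(a,r)\subset\Omega\}$. Like every real square matrix, $M=M(a,r)$ can be written as $RP$, with $R$ orthogonal and $P$ symmetric positive semidefinite. Let $(e_i)$ be an orthonormal basis with $Pe_i=\sigma_ie_i$, $\sigma_i\ge0$. Testing with the map (3) for this $R$ gives

$$0\ge\langle q,s-\mathrm{id}\rangle=\operatorname{tr}\big((R-I)^TM\big)=\operatorname{tr}(P-RP)=\frac12\sum_{i=1}^N\sigma_i|Re_i-e_i|^2. \tag{5}$$

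Hence $\sigma_iRe_i=\sigma_ie_i$ for all $i$, that is, $M=P$.

Now mollify $q$ by setting $q_r:=\rho_r*q$, where $\rho_r(z):=c_r(r^2-|z|^2)_+$ and $c_r>0$ is such that $\int\rho_r=1$. The kernel is Lipschitz and is differentiable off a sphere. By dominated convergence, $q_r$ is $C^1$ and

$$Dq_r(a)=2c_r\,M(a,r). \tag{6}$$

Thus $Dq_r$ is symmetric positive semidefinite on the convex set $\Omega_r$. By the Poincaré lemma of calculus, $q_r=\nabla u_r$ on $\Omega_r$ for some $C^2$ function $u_r$, which is convex because its Hessian is $Dq_r$.

It remains to let $r\to0$. Since $q_r\to q$ in $L^2$, we may restrict $r$ to a sequence along which $q_r\to q$ pointwise on a set $E$ of full measure in $\Omega$. Every point of $\Omega$ lies in $\Omega_r$ for small $r$. Fix $x_0\in E$, normalize $u_r(x_0)=0$, and put $u:=\limsup u_r$. Inequality (2) for $u_r$ yields

$$u(y)\ge u(x)+q(x)\cdot(y-x)\qquad(x\in E,\ y\in\Omega). \tag{7}$$

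Taking $x=x_0$ shows that $u>-\infty$, and taking $y=x_0$ shows that $u<+\infty$ on $E$. As an upper limit of convex functions, $u$ is convex, so it is finite on $\mathrm{co}\,E=\Omega$. By (7), $q=\nabla u$ at every point of $E$ where $u$ is differentiable. $\square$

The next inequality gives the converse. Its equality case will give the last assertion of the theorem.

**Proposition 2.2.** *Let $u:\Omega\to\mathbb R$ be convex with $\nabla u\in L^2(\Omega)^N$, and let $\tau\in\overline{\mathrm{co}}\,S$. Then $u\in H^1(\Omega)$, $\tau(x)\in\Omega$ for a.e. $x$, and*

$$\langle\nabla u,\tau-\mathrm{id}\rangle\le\int_\Omega\big(u(\tau(x))-u(x)\big)\,\mathrm dx\le0. \tag{8}$$

**Proof.** Fix a point $x_0$ where $u$ is differentiable. By (2),

$$\nabla u(x_0)\cdot(x-x_0)\le u(x)-u(x_0)\le\nabla u(x)\cdot(x-x_0)\quad\text{for a.e. }x,$$

so $u\in L^2(\Omega)$, and hence $u\in H^1(\Omega)$.

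Choose $\tau_n\in\mathrm{co}\,S$ converging a.e. to $\tau$. For any convex $v\in L^1(\Omega)$, the functional $\sigma\mapsto\int_\Omega v\circ\sigma$ is convex on $\mathrm{co}\,S$ and equals $\int_\Omega v$ on $S$. Since $v$ is bounded below, Fatou's lemma gives

$$\int_\Omega\liminf_n v(\tau_n(x))\,\mathrm dx\le\int_\Omega v. \tag{9}$$

Apply this first to $v_k:=(1-k\operatorname{dist}(\cdot,\partial\Omega))_+$, which is convex on $\Omega$ because the distance is concave there. We get $|\{\tau\in\partial\Omega\}|\le\int_\Omega v_k\to0$ as $k\to\infty$, so $\tau\in\Omega$ a.e. Now (9) with $v=u$ is the second inequality in (8). The first follows by integrating (2) with $y=\tau(x)$. $\square$

**Corollary 2.3.** *We have $K^-=\overline{\mathrm{cone}}(S-\mathrm{id})=\overline{\mathrm{cone}}(S_0-\mathrm{id})$.*

**Proof.** Put $C:=\overline{\mathrm{cone}}(S_0-\mathrm{id})$. By (8), $C\subset\overline{\mathrm{cone}}(S-\mathrm{id})\subset K^-$.

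Given any $q_0\in L^2(\Omega)^N$, let $p$ be its projection onto the closed convex set $C$, and let $q:=q_0-p$. Then $\langle q,c-p\rangle\le0$ for all $c\in C$. The choices $c=0$ and $c=2p$ give $\langle q,p\rangle=0$, and therefore $\langle q,c\rangle\le0$ for all $c\in C$. Proposition 2.1 applies to $q$, so

$$q_0=q+p,\qquad q\in K,\quad p\in C,\quad\langle q,p\rangle=0. \tag{10}$$

If $q_0\in K^-$, then $\|q\|^2=\langle q,q_0\rangle\le0$, whence $q_0=p\in C$. $\square$

**Remark 2.4.** Propositions 2.1 and 2.2 together show that $q\in K$ if and only if $\langle q,s-\mathrm{id}\rangle\le0$ for all $s\in S_0$, or equivalently for all $s\in S$. This recovers Brenier's characterization, with a finite-dimensional family of test maps. It also shows that $K$ is closed.

## 3. The decomposition theorem

By Proposition 2.2, the convex potentials of elements of $K$ belong to $H^1(\Omega)$. Problem (1) therefore asks for the projection of $q_0$ onto $K$.

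**Theorem 3.1 (Carlier and Lachand-Robert).** *For every $q_0\in L^2(\Omega)^N$ there are a convex function $u\in H^1(\Omega)$, unique up to an additive constant, and a unique $p\in K^-=\overline{\mathrm{cone}}(S-\mathrm{id})$ with*

$$q_0=\nabla u+p,\qquad\langle\nabla u,p\rangle=0. \tag{11}$$

*The fields $\nabla u$ and $p$ are the projections of $q_0$ onto $K$ and $K^-$ respectively. If $p\ne0$, or equivalently $q_0\notin K$, then at least one of the following holds:*

1. *$p=\lim_n\lambda_n(\tau_n-\mathrm{id})$ in $L^2$, where $\lambda_n\to+\infty$, $\tau_n\in\overline{\mathrm{co}}\,S$ and $\tau_n\to\mathrm{id}$ in $L^2$;*

2. *$p=\lambda(\tau-\mathrm{id})$ for some $\lambda>0$ and $\tau\in\overline{\mathrm{co}}\,S$, and*

$$\int_\Omega u(\tau(x))\,\mathrm dx=\int_\Omega u(x)\,\mathrm dx, \tag{12}$$

$$u(\tau(x))-u(x)=\nabla u(x)\cdot(\tau(x)-x)\quad\text{for a.e. }x\in\Omega. \tag{13}$$

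**Proof.** Existence is (10). Consider any decomposition (11), and write $q=\nabla u$. For all $q'\in K$,

$$\|q_0-q'\|^2=\|p\|^2+\|q-q'\|^2-2\langle p,q'\rangle\ge\|q_0-q\|^2+\|q-q'\|^2.$$

So $q$ is the unique point of $K$ nearest to $q_0$. The same computation with $p$ and $q$ exchanged shows that $p$ is the unique nearest point of $K^-$. As $\Omega$ is connected, this proves the uniqueness assertions. It also shows that $p=0$ exactly when $q_0\in K$.

Since $p\in\overline{\mathrm{cone}}(S-\mathrm{id})$, we can write $p=\lim_n\lambda_n(\tau_n-\mathrm{id})$ with $\lambda_n\ge0$ and $\tau_n\in\mathrm{co}\,S$. If $\lambda_n\to+\infty$, then $\|\tau_n-\mathrm{id}\|=O(1/\lambda_n)$, and the first alternative holds.

Otherwise, some $\lambda>0$ exceeds infinitely many $\lambda_n$. The corresponding terms lie in $\lambda(\overline{\mathrm{co}}\,S-\mathrm{id})$, because this set is convex and contains $0$. It is also closed, so $p=\lambda(\tau-\mathrm{id})$ with $\tau\in\overline{\mathrm{co}}\,S$. By (11), the left-hand side of (8) vanishes, so both inequalities in (8) are equalities. The second is (12). The first says that

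$$u(\tau(x))-u(x)-\nabla u(x)\cdot(\tau(x)-x)$$

has integral zero. This function is nonnegative a.e. by (2), and (13) follows. $\square$
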